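# Optimal Large Scale Kernel Regression for Hard Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** FALKON attains the minimax rate $n^{-2r/(2r+\gamma)}$ of kernel least squares in time about $nd_n$, where $d_n=n^{\gamma/(2r+\gamma)}$, provided that the target lies in the reproducing kernel Hilbert space ($r\ge1/2$). We remove this restriction. For bounded kernels, bounded regression functions and all $r,\gamma\in(0,1]$, including the hard problems $2r+\gamma<1$, a clipped Nyström estimator attains the minimax rate with $\widetilde O(nd_n)$ kernel evaluations. The rate has no logarithmic loss and needs no embedding assumption. If $\gamma\ge1/4$, training takes time $n^{1+o(1)}d_n$ and memory $\widetilde O(n)$, even when $d_n$ is close to $n$. The same time bound holds for every $\gamma$ when $r\ge1/20$. For clipped kernel expansions, extending it to all the remaining parameters is equivalent to solving dense, polynomially conditioned linear systems in almost quadratic time.

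## 1 Introduction

Kernel ridge regression (KRR) is statistically optimal over many classes of problems, but it requires an $n\times n$ matrix. Rudi, Carratino and Rosasco [1] showed that most of this matrix can be ignored. Their algorithm, FALKON, reaches excess risk $O(n^{-1/2})$ in time $\widetilde O(n\sqrt n)$ and memory $\widetilde O(n)$. Under a source condition with exponent $r$ and a capacity condition with exponent $\gamma$, it reaches the rate $n^{-2r/(2r+\gamma)}$ in time $\widetilde O(nd_n)$. The leverage scores needed for the second result can be sampled within the same budget [2].

Both results assume $r\ge1/2$, so that the target belongs to the space generated by the kernel. This excludes, for example, a target with a jump when the kernel is continuous. For smaller $r$, optimal rates for random projections are known when $2r+\gamma\ge1$ [4], and below this line under an embedding assumption [5]. These methods solve the projected problem at a cost of order $nd_n^2$ with classical arithmetic. Without an embedding assumption, the optimal rate for $2r+\gamma<1$ was obtained by a method using order $n^2$ kernel entries [6].

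We extend the guarantee of FALKON to every $r\in(0,1]$. The number of kernel evaluations and the prediction cost keep the same form throughout this range. So does the training time, up to a factor $n^{o(1)}$, outside a corner contained in $\{\gamma<1/4,\ r<1/20\}$. We do not remove this corner, but we prove that removing it is equivalent to an open problem in numerical linear algebra. Our results are theoretical and assume exact arithmetic.

Sect. 2 describes the setting and the known trade-offs, Sect. 3 the algorithm, and Sect. 4 the results. The proofs are in the supplementary materials.

## 2 Statistical and Computational Trade-offs on Hard Problems

Let $(x_i,y_i)_{i=1}^n$, $n\ge2$, be independent samples from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Let $K$ be a measurable positive definite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and suppose $K(x,x)\le\kappa^2$ for some $\kappa\ge1$. As in [1], the excess risk is
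$$\mathcal R(f)=\mathcal E(f)-\inf_{\mathcal H}\mathcal E,\qquad \mathcal E(f)=\int(f(x)-y)^2\,d\rho .$$
Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, $L$ for the integral operator of $K$ on this space, and $\mathcal N(\mu)=\operatorname{Tr}L(L+\mu I)^{-1}$. We use the following assumptions.

- **(A1)** $|f_\rho(x)|\le a$ and $\mathbb E[(y-f_\rho(x))^2\mid x]\le a^2$ almost surely.
- **(A2)** $f_\rho=L^rg$ with $\|g\|_\rho\le R$ and $r\in(0,1]$.
- **(A3)** $\mathcal N(\mu)\le Q^2\mu^{-\gamma}$ for all $\mu>0$, with $\gamma\in(0,1]$.

Bounded outputs satisfy (A1), and (A3) always holds with $\gamma=1$. Put
$$\lambda_n=n^{-1/(2r+\gamma)},\qquad d_n=\lambda_n^{-\gamma},\qquad\text{so that}\qquad \lambda_n^{2r}=d_n/n=n^{-2r/(2r+\gamma)} .$$

This rate cannot be improved, by the following standard example. Take $d=\lceil d_n\rceil$ equiprobable inputs, $s=d^{-1/\gamma}$, $K(x,x')=sd\,\mathbf 1_{x=x'}$, and outputs $\pm1$ with conditional means $\pm s^r/4$. The assumptions hold with all constants equal to one. Changing one sign changes the law of the sample by at most $3/16$ in Kullback–Leibler divergence. Assouad's lemma then gives a lower bound of order $s^{2r}\asymp\lambda_n^{2r}$.

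Arithmetic operations, comparisons, random draws and kernel evaluations have unit cost. We let $\omega\in(2,3]$ be any exponent such that $M\times M$ matrices can be multiplied in time $O(M^\omega)$. Positive definite matrices can then be inverted in the same time, by block elimination. One may take $\omega=2.372$ [12]. Implicit constants may depend on $\kappa,a,R,Q,r,\gamma$, and $\widetilde O$ hides powers of $\log(n/\delta)$, where $\delta$ is a failure probability.

**Methods using the whole kernel matrix.**

*Computations.* These methods use order $n^2$ kernel evaluations for training and order $n$ for each prediction.

*Statistics.* KRR is optimal for $r\ge1/2$ [3]. Results for smaller $r$ usually need $2r+\gamma$ to exceed an embedding index, which can be as large as one [7, 8]. For bounded outputs, Jun, Cutkosky and Orabona [6] removed this condition with a truncated, randomized version of KRR.

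**Random projections.**

*Computations.* For a general bounded kernel, the guarantees for uniform sampling ask for about $1/\lambda_n$ centers, which exceeds $n$ on hard problems. Leverage score sampling needs only $\widetilde O(d_n)$ centers. The samplers of [9] and [2] cost $\widetilde O(nd_n^2)$ and $\widetilde O(\min\{n,1/\lambda_n\}d_n^2)$. The latter is within the budget $nd_n$ exactly when $r\ge1/2$.

*Statistics.* The analyses in [1, 4, 5] compare the empirical and population covariances at scale $\lambda_n$. This comparison can fail when $\lambda_n\ll1/n$, because an event of probability below $1/n$ can carry an eigenvalue far above $\lambda_n$.

| Method | Range | Train time | Test time |
|---|---|---|---|
| FALKON [1, 2] | $1/2\le r\le1$ | $nd_n$ | $d_n$ |
| Nyström [4, 9] | $2r+\gamma\ge1$ | $nd_n^{\omega-1}$ | $d_n$ |
| Nyström [5, 9] | $2r+\gamma>$ embedding index | $nd_n^{\omega-1}$ | $d_n$ |
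| Truncated randomized KRR [6] | $0<r\le1/2$ | $n^2$ to $n^\omega$ | $n$ |
| **Thm. 3, direct solvers** | $0<r\le1$ | $nd_n+d_n^\omega$ | $d_n$ |
| **Thm. 3, recursive solvers** | $0<r\le1,\ \gamma\ge1/4$ | $n^{1+o(1)}d_n$ | $d_n$ |

*Table 1: Cost of reaching the optimal rate, up to logarithms. Earlier methods are allowed fast matrix multiplication.*

## 3 The Algorithm

The algorithm builds Nyström approximations for a decreasing sequence of regularization parameters. Each approximation selects the centers of the next one, and can also precondition later linear systems. The last one defines the estimator.

**Preliminaries: dictionaries and solvers.** Write $K_x=K(x,\cdot)$ and $\widehat C=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. For an operator $X$, write $X_\mu=X+\mu I$. A *dictionary* is a set of $M$ training inputs $x_j$ with weights $w_j>0$. It defines
$$\Phi:\mathcal H\to\mathbb R^M,\quad(\Phi f)_j=\sqrt{w_j}f(x_j),\qquad G=\Phi^*\Phi,\qquad A=\Phi\Phi^* .$$
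Thus $A$ is the weighted kernel matrix of the centers. The dictionary is *$\mu$-accurate* if
$$\tfrac12\widehat C_\mu\preceq G_\mu\preceq\tfrac32\widehat C_\mu.\tag{1}$$
The Woodbury identity gives
$$G_\mu^{-1}=\mu^{-1}(I-\Phi^*A_\mu^{-1}\Phi),\qquad A_\mu^{-1}=\mu^{-1}(I-\Phi G_\mu^{-1}\Phi^*).\tag{2}$$

Given $\lambda,\delta\in(0,1)$ and $\gamma$, set
$$m=\lceil\log_2(\kappa^2/\lambda)\rceil,\quad\mu_k=2^{m-k}\lambda,\quad s_k=\min\{n,\lceil\mu_k^{-\gamma}\rceil\},\quad\Lambda=5\kappa^2,\quad\varepsilon=\frac{\lambda}{36\Lambda^2}.$$
Let $q$ be the least odd integer with $q\ge10\log(4nm/\delta)$. The dictionary at level $k\in\{0,\dots,m\}$ has size $M_k$ and operators $\Phi_k,G_k,A_k$. A *solver* at level $k$ is any routine $Z_k$ satisfying
$$\|Z_k(v)-(A_k+\mu_kI)^{-1}v\|\le\varepsilon\|v\|.\tag{3}$$

**Basic estimator.** With the last dictionary, we approximately minimize
$$\frac1n\sum_{i=1}^n\big((\Phi^*\alpha)(x_i)-y_i\big)^2+\lambda\|\Phi^*\alpha\|_{\mathcal H}^2+\lambda^2\|\alpha\|^2 .$$
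The normal equations are $H\alpha=z$, where
$$H=\Phi\widehat C_\lambda\Phi^*+\lambda^2I,\qquad z=\frac1n\sum_iy_i\Phi K_{x_i}.$$
Without the last penalty this is the system solved by FALKON, whose preconditioner is $A^2+\lambda A$. The extra penalty turns the preconditioner into $A_\lambda^2$, so no unregularized kernel matrix has to be inverted.

> **Algorithm 1.** Start with the empty dictionary at level $0$. For $k=0,\dots,m-1$, perform steps 1 and 2.
>
> 1. Repeat the following $q$ times, independently. Cut a uniformly random permutation of $\{1,\dots,n\}$ into $\lceil n/s_k\rceil$ consecutive blocks of size at most $s_k$, and draw independent uniform signs $\xi_i$. For each block $\mathcal I$, form
> $$v=\sum_{j\in\mathcal I}\xi_jK_{x_j},\qquad h=\mu_k^{-1}\big(v-\Phi_k^*Z_k(\Phi_kv)\big),$$
> and record $e_i=\xi_ih(x_i)/n$ for every $i\in\mathcal I$.
> 2. Let $\bar e_i$ be the median of the $q$ records of $i$. Set $u_i=6(|\bar e_i|+5s_k/n)$ and $p_i=\min\{1,qu_i\}$. Put each $x_i$ in dictionary $k+1$ independently with probability $p_i$, with weight $1/(np_i)$.
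>
> Then, with dictionary $m$:
>
> 3. Starting from $\alpha=0$, perform $\lceil2\log n\rceil$ updates $\alpha\leftarrow\alpha-\frac45Z_m(Z_m(H\alpha-z))$.
> 4. Set $\widehat f=\Phi_m^*\alpha$ and return $\bar f=\max\{-a,\min\{a,\widehat f\}\}$.

*Computations.* Functions are stored by their coefficients, and kernel entries are recomputed when needed. The algorithm can use either of two solvers. The *direct* solver inverts $A_k+\mu_kI$. The *recursive* solver, defined in Lemma 3, is a Chebyshev iteration preconditioned by an earlier level. It stores no matrix and uses no fast matrix multiplication.

## 4 Theoretical Analysis

We first give an oracle inequality that remains valid for $\lambda$ far below $1/n$ (Thm. 1), and then bound the cost (Thm. 2). Together they give the main result (Thm. 3). Afterwards we return to the setting of [1] (Thm. 4) and study the remaining corner (Thm. 5).

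### 4.1 Main Result

Define
$$\mathcal D(\mu)=\log\det(I+L/\mu)=\int_\mu^\infty\mathcal N(t)\,\frac{dt}t .$$
Under (A3), $\mathcal D(\mu)\le Q^2\mu^{-\gamma}/\gamma$. Let $C=\mathbb E\,K_x\otimes K_x$.

**Theorem 1.** *Assume (A1), and let $\lambda\in(0,1)$ and $\delta\le1/n$. For every $f\in\mathcal H$, the output of Algorithm 1 satisfies*
$$\mathbb E\|\bar f-f_\rho\|_\rho^2\le800\Big[\|f-f_\rho\|_\rho^2+\lambda\|f\|_{\mathcal H}^2+\frac{a^2(1+\mathcal D(\lambda))}n\Big].$$
*The term $\lambda\|f\|_{\mathcal H}^2$ may be replaced by $\big(1+\frac{\kappa^2}{n\lambda}\big)\lambda^2\langle f,C_\lambda^{-1}f\rangle_{\mathcal H}$.*

The next theorem accounts for the whole computation, including the choice of the centers.

**Theorem 2.** *Assume (A3). Let $\lambda=\lambda_n$ and $\beta=121q(Q^2/\gamma+q+1)$. With probability at least $1-2\delta$, we have $M_k\le\beta s_k$ for all $k$. A run obeying these bounds returns $\widetilde O(d_n)$ centers and has the following costs.*

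1. *With direct solvers: $\widetilde O(nd_n)$ kernel evaluations, time $\widetilde O(nd_n+d_n^\omega)$ and memory $\widetilde O(n+d_n^2)$.*
2. *With recursive solvers, if $\gamma\ge1/4$: time $\widetilde O(n^{1+o(1)}d_n)$ and memory $\widetilde O(n)$.*

**Theorem 3.** *Assume (A1)–(A3), with any $r,\gamma\in(0,1]$. Run Algorithm 1 with $\lambda=\lambda_n$ and $\delta=1/n$, returning the zero function as soon as some $M_k$ exceeds $\beta s_k$. Then the costs of Thm. 2 always hold and, for every $n\ge2$,*
$$\mathbb E\,\mathcal R(\bar f)\le c_0\,n^{-\frac{2r}{2r+\gamma}},\qquad c_0=2400\big(\kappa^2R^2+a^2(1+Q^2/\gamma)\big).$$
*Moreover, let $\eta\in(0,1)$, let $\nu\ge32\log(1/\eta)$ be odd, and suppose $n\ge2\nu$. The pointwise median $f_{\rm med}$ of $\nu$ independent runs on disjoint subsamples of size $\lfloor n/\nu\rfloor$ satisfies, with probability at least $1-\eta$,*
$$\mathcal R(f_{\rm med})\le32c_0\,(2\nu/n)^{\frac{2r}{2r+\gamma}}.$$

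We have $d_n^\omega\le nd_n$ exactly when $r\ge(\omega-2)\gamma/2$. Hence the minimax rate is reached in time $n^{1+o(1)}d_n$ whenever
$$\gamma\ge1/4\qquad\text{or}\qquad r\ge(\omega-2)\gamma/2 .$$
This covers every $\gamma$ when $r\ge1/8$ with classical arithmetic, and when $r\ge1/20$ with $\omega=2.372$. The exponent $9/4$ announced in [13] would give $r>1/32$.

For example, take $r=1/8$ and $\gamma=1/4$, so that $\lambda_n=n^{-2}$. We obtain risk $O(n^{-1/2})$ in time $\widetilde O(n\sqrt n)$ and memory $\widetilde O(n)$. These are the figures that [1] proves for targets in $\mathcal H$. For $r=1/100$ and $\gamma=1/2$ we have $d_n=n^{25/26}$, and the recursive solver trains the estimator in subquadratic time. This is less than the cost $d_n^\omega$ of inverting a single kernel matrix of the centers with any of these exponents.

### 4.2 Projected targets and the cost of the remaining corner

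In [1] the source condition concerns the projection $f_{\mathcal H}$ of $f_\rho$ on the closure of $\mathcal H$ in $L^2(\rho_X)$, which may differ from $f_\rho$. Algorithm 1 covers this case too.

**Theorem 4.** *Assume (A3), $|y|\le a$ and $|f_{\mathcal H}|\le a$ almost surely, and $f_{\mathcal H}=L^rg$ with $\|g\|_\rho\le R$, $r\in(0,1]$ and $2r+\gamma>1$. Let $\lambda=\lambda_n$, and let $n$ be large enough that $n\lambda_n\ge9\kappa^2\log(n/\delta)$. With probability at least $1-4\delta$,*
$$\mathcal R(\bar f)\le\mathcal R(\widehat f)=O\big(\log(2/\delta)\,n^{-\frac{2r}{2r+\gamma}}\big).$$

For $r\ge1/2$, the function $f_{\mathcal H}$ is automatically bounded, $\widehat f$ does not depend on $a$, and $d_n\le\sqrt n$. Thus Thms. 2 and 4 recover the rates of [1, Thms. 3 and 5] under the hypotheses of that paper, with the same costs up to logarithms.

Finally, we identify the obstacle in the corner left open by Thm. 3. Call an algorithm *rate optimal* if it has the following two properties. It reads the inputs only through kernel evaluations and returns the coefficients of an expansion $\sum_i\alpha_iK_{x_i}$. This expansion, clipped to $[-a,a]$, has expected excess risk $O(n^{-2r/(2r+\gamma)})$, uniformly under (A1)–(A3).

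**Theorem 5.** *For $\theta\ge2$, the following are equivalent.*

1. *For all $c,\epsilon>0$ there is a randomized algorithm with running time $O(N^{\theta+\epsilon})$ that, given $b\in\mathbb R^N$ and a symmetric matrix $N^{-c}I\preceq\Sigma\preceq I$, returns $x$ with $\|\Sigma x-b\|\le\|b\|/2$ with probability at least $1/2$.*
2. *For all values of $\kappa,a,R,Q,r,\gamma$ and all $\epsilon>0$, there is a rate optimal algorithm with running time $O(n^{1+\epsilon}d_n^{\theta-1})$.*
3. *Statement 2 holds with running time $O(n^{\theta+\epsilon})$ instead.*

To our knowledge, statement 1 is open for $\theta=2$. It is therefore precisely what is missing for the running time of FALKON to extend to every pair $(r,\gamma)$. Even almost quadratic learning time for all pairs would imply it.

# Supplementary Materials

Sect. A fixes notation. Sect. B contains the deterministic arguments and Sect. C the probabilistic ones. Sect. D proves the theorems, and Sect. E discusses the origin of the techniques.

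## A Definitions and Notation

Unmarked norms and inner products are those of $\mathcal H$ or of Euclidean space. For operators, $\|\cdot\|$ is the operator norm. Let $S:\mathcal H\to L^2(\rho_X)$ be the inclusion, so that $C=S^*S$ and $L=SS^*$. Set
$$\|h\|_{n,\lambda}^2=\langle h,\widehat C_\lambda h\rangle=\frac1n\sum_ih(x_i)^2+\lambda\|h\|^2,\qquad\tau_i(\mu)=\frac1n\langle K_{x_i},\widehat C_\mu^{-1}K_{x_i}\rangle .$$
Let $\widehat{\mathcal N}(\mu)=\sum_i\tau_i(\mu)$ and $\widehat{\mathcal D}(\mu)=\log\det(I+\widehat C/\mu)$. Since $t/(1+t)\le\log(1+t)$, we have $\widehat{\mathcal N}\le\widehat{\mathcal D}$. For real numbers $b_i$, duality and the Cauchy–Schwarz inequality give
$$\Big\|\widehat C_\lambda^{-1/2}\frac1n\sum_ib_iK_{x_i}\Big\|^2\le\frac1n\sum_ib_i^2.\tag{4}$$
Since $\kappa^2\le\mu_0<2\kappa^2$, the empty dictionary is $\mu_0$-accurate. For the same reason, at any accurate level both $G_k+\mu_kI$ and $A_k+\mu_kI$ have spectrum in $[\lambda,\Lambda]$.

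Suppose $f_0=L^rg$ with $\|g\|_\rho\le R$, and let $f_\lambda=S^*L_\lambda^{-1}f_0$. The quantities $\|f_\lambda-f_0\|_\rho^2$, $\lambda^2\langle f_\lambda,C_\lambda^{-1}f_\lambda\rangle$ and $\|f_\lambda\|^2$ equal $\langle g,\varphi(L)g\rangle_\rho$, with $\varphi(t)$ respectively equal to
$$\frac{\lambda^2t^{2r}}{(t+\lambda)^2},\qquad\frac{\lambda^2t^{2r+1}}{(t+\lambda)^3},\qquad\frac{t^{2r+1}}{(t+\lambda)^2}.$$
Bounding these functions on $[0,\kappa^2]$ yields
$$\lambda^2\langle f_\lambda,C_\lambda^{-1}f_\lambda\rangle\le\|f_\lambda-f_0\|_\rho^2\le R^2\lambda^{2r},\qquad\|f_\lambda\|^2\le\begin{cases}R^2\lambda^{2r-1},&r\le1/2,\\R^2\kappa^2,&r\ge1/2.\end{cases}\tag{5}$$

## B Analytic Results

### B.1 Error in the empirical norm

In this subsection the last dictionary is assumed $\lambda$-accurate, and we omit its index. Let $f^{\rm K}=\widehat C_\lambda^{-1}\frac1n\sum_iy_iK_{x_i}$ be the KRR estimator, and define
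$$F(\alpha)=\|\Phi^*\alpha-f^{\rm K}\|_{n,\lambda}^2+\lambda^2\|\alpha\|^2=\alpha^\top H\alpha-2z^\top\alpha+\|f^{\rm K}\|_{n,\lambda}^2 .$$

**Lemma 1.** *The vector computed in step 3 satisfies $F(\alpha)\le\min F+n^{-2}\sum_iy_i^2$.*

*Proof.* By (1), $\frac23G_\lambda\preceq\widehat C_\lambda\preceq2G_\lambda$. Also $\Phi G_\lambda\Phi^*=A^2+\lambda A$ and $\frac34A_\lambda^2\preceq A^2+\lambda A+\lambda^2I\preceq A_\lambda^2$. Therefore
$$\tfrac12A_\lambda^2\preceq H\preceq2A_\lambda^2 .$$
Let $\alpha_*=H^{-1}z$, $e=\alpha-\alpha_*$ and $\|e\|_H^2=e^\top He=F(\alpha)-\min F$. With exact solves, an update maps $e$ to $(I-\frac45A_\lambda^{-2}H)e$, whose $H$-norm is at most $\frac35\|e\|_H$.

By (3), $\|Z(Z(v))-A_\lambda^{-2}v\|\le3\varepsilon\|v\|/\lambda$. Taking $v=He$, the inexact solves add an error whose $H$-norm is at most
$$\tfrac45\|H\|\,(3\varepsilon/\lambda)\,\|e\|_H\le\tfrac2{15}\|e\|_H,$$
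because $\|H\|\le2\Lambda^2$. Each update thus multiplies $\|e\|_H$ by at most $3/4$. Initially $\|e\|_H^2\le F(0)\le\frac1n\sum_iy_i^2$, by (4). The claim follows from $(3/4)^{4\log n}\le1/n$. ∎

**Lemma 2.** *For any $f\in\mathcal H$ and any function $f_0$, we have $\|\widehat f-f\|_{n,\lambda}^2\le45(U_1+U_2+U_3+U_4)$, where*
$$U_1=\Big\|\widehat C_\lambda^{-1/2}\frac1n\sum_i(y_i-f_0(x_i))K_{x_i}\Big\|^2,\qquad U_2=\frac1n\sum_i(f_0(x_i)-f(x_i))^2,$$
$$U_3=\lambda^2\langle f,\widehat C_\lambda^{-1}f\rangle,\qquad U_4=\frac1{n^2}\sum_iy_i^2 .$$

*Proof.* We have $f^{\rm K}-f=\widehat C_\lambda^{-1}\big[\frac1n\sum_i(y_i-f(x_i))K_{x_i}-\lambda f\big]$. Hence, by (4),
$$\|f^{\rm K}-f\|_{n,\lambda}\le\sqrt{U_1}+\sqrt{U_2}+\sqrt{U_3}.$$
Take $\alpha^\circ=\Phi G_\lambda^{-1}f$, so that $f-\Phi^*\alpha^\circ=\lambda G_\lambda^{-1}f$. By (1),
$$\|f-\Phi^*\alpha^\circ\|_{n,\lambda}^2\le2\lambda^2\langle f,G_\lambda^{-1}f\rangle\le4U_3,\qquad\lambda^2\|\alpha^\circ\|^2\le\lambda^2\langle f,G_\lambda^{-1}f\rangle\le2U_3 .$$
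Lemma 1 now gives
$$\|\widehat f-f^{\rm K}\|_{n,\lambda}\le\sqrt{F(\alpha^\circ)+U_4}\le\|f-f^{\rm K}\|_{n,\lambda}+4\sqrt{U_3}+\sqrt{U_4}.$$
Consequently $\|\widehat f-f\|_{n,\lambda}\le2\sqrt{U_1}+2\sqrt{U_2}+6\sqrt{U_3}+\sqrt{U_4}$. The Cauchy–Schwarz inequality concludes the proof. ∎

### B.2 The recursive solver

**Lemma 3.** *One can define symmetric linear maps $Z_k$, depending only on dictionaries $0,\dots,k$, that satisfy (3) whenever these dictionaries are accurate. If $\lambda=\lambda_n$, $\gamma\ge1/4$ and $M_j\le\beta s_j$ for all $j\le k$, one call to $Z_k$ takes time $\beta^2s_k^2\,e^{O(\sqrt m\log(2m))}$ and memory $O(m\beta s_k)$.*

*Proof.* There is nothing to solve at level $0$. Let $l=\lceil\sqrt m\rceil$, $k\ge1$ and $j=\max\{0,k-l\}$. Write $\Gamma_k=G_k+\mu_kI$ and
$$P=\mu_j^{-1}(I-\Phi_j^*Z_j\Phi_j).$$
By induction and (2), $\|P-\Gamma_j^{-1}\|\le\Lambda\varepsilon/\lambda=1/(36\Lambda)$. As $\Gamma_j^{-1}\succeq I/\Lambda$, this implies $\frac12\Gamma_j^{-1}\preceq P\preceq2\Gamma_j^{-1}$. By (1), $\frac132^{-l}\Gamma_j\preceq\Gamma_k\preceq3\Gamma_j$. Thus $W=\Gamma_k^{1/2}P\Gamma_k^{1/2}$ has spectrum in $[2^{-l}/6,6]$.

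Rescale the Chebyshev polynomial of degree $D$ to this interval, and normalize it to equal one at zero. It has the form $1-tp(t)$, and its absolute value on the interval is at most $2\exp(-D2^{-l/2}/3)$. Some $D=O(m2^{l/2})$ makes this at most $\lambda\varepsilon$. Define
$$Y=p(P\Gamma_k)P=\Gamma_k^{-1/2}Wp(W)\Gamma_k^{-1/2},\qquad Z_k=\mu_k^{-1}(I-\Phi_kY\Phi_k^*).$$
The map $Z_k$ is symmetric, and by (2),
$$\|Z_k-(A_k+\mu_kI)^{-1}\|\le\mu_k^{-1}\|\Phi_k\Gamma_k^{-1/2}\|^2\,\|I-Wp(W)\|\le\varepsilon .$$

We apply $Y$ through the Chebyshev recurrence, using $O(D)$ products with $P$ and $\Gamma_k$. Every intermediate function is an expansion on the centers of levels $k$ and $j$. Each product therefore costs $O((M_k+M_j+1)^2)$ operations, plus one call to $Z_j$ in the case of $P$. If $T_k$ is the cost of a call to $Z_k$, then for a constant $c\ge1$,
$$T_k\le cm2^{l/2}(\beta^2s_k^2+T_j),\qquad T_0=0 .$$
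The recursion has depth at most $l$. Moreover $\mu_k^{-\gamma}\le s_k\le3\kappa^2\mu_k^{-\gamma}$ at every level, so $s_{k-il}\le3\kappa^22^{-\gamma il}s_k$. Unrolling the recursion and using $\gamma\ge1/4$,
$$T_k\le9\kappa^4\beta^2s_k^2\,2^{l/2}\sum_{i=0}^{l-1}(cm)^{i+1}2^{il(1/2-2\gamma)}\le9\kappa^4\beta^2s_k^2\,2^{l/2}\,l\,(cm)^l .$$
Each active level stores a constant number of coefficient vectors, which gives the memory bound. ∎

## C Probabilistic Estimates

### C.1 The dictionaries

**Lemma 4.** *Fix the sample, and suppose that $Z_k$ satisfies (3) whenever dictionaries $0,\dots,k$ are accurate. With probability at least $1-\delta$, for every $k<m$, dictionary $k+1$ is $\mu_{k+1}$-accurate and*
$$M_{k+1}\le121q\big(\widehat{\mathcal N}(\mu_k)+s_k\big).$$

*Proof.* Condition on levels $0,\dots,k$, assume that they are accurate, and omit the index $k$. Define the $n\times n$ matrix $B_{ij}=\frac1n\langle K_{x_i},G_\mu^{-1}K_{x_j}\rangle$. By (1) and (4),
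$$0\preceq B\preceq2I,\qquad\tfrac23\tau_i(\mu)\le B_{ii}\le2\tau_i(\mu).$$

*Scores.* With an exact solve, the record of $i$ would be $e_i^0=B_{ii}+\sum_{j\in\mathcal I\setminus\{i\}}B_{ij}\xi_i\xi_j$. Two given indices share a block with probability at most $(s-1)/(n-1)\le s/n$. Hence
$$\mathbb E(e_i^0-B_{ii})^2\le\frac sn(B^2)_{ii}\le\frac{2s}nB_{ii}.$$
By Chebyshev's inequality, with probability at least $3/4$,
$$|e_i^0-B_{ii}|\le2\sqrt{2sB_{ii}/n}\le B_{ii}/2+4s/n .$$
The error of the solver is bounded deterministically:
$$|e_i-e_i^0|\le\frac{\varepsilon\|\Phi K_{x_i}\|\,\|\Phi v\|}{n\mu}\le\frac{\varepsilon\Lambda\kappa^2s}{n\lambda}\le\frac sn .$$
By Hoeffding's inequality, outside an event of probability $ne^{-q/8}$, all medians satisfy $|\bar e_i-B_{ii}|\le B_{ii}/2+5s/n$. Then
$$\tau_i(\mu/2)\le2\tau_i(\mu)\le3B_{ii}\le u_i\le18\tau_i(\mu)+60s/n.\tag{6}$$

*Accuracy.* Condition on scores satisfying (6). Let $\chi_i$ indicate that $x_i$ is selected, and put
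$$v_i=n^{-1/2}\widehat C_{\mu/2}^{-1/2}K_{x_i},\qquad X_i=(\chi_i/p_i-1)\,v_i\otimes v_i .$$
The $X_i$ are independent, centered and self-adjoint, and they act on a space of dimension at most $n$. If $p_i=1$ then $X_i=0$. Otherwise $\|v_i\|^2/p_i\le1/q$. Since $\sum_iv_i\otimes v_i\preceq I$, both $\|X_i\|$ and $\|\sum_i\mathbb EX_i^2\|$ are at most $1/q$. Under these conditions, the matrix Bernstein inequality [14, Thm. 1.4] states that
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{qt^2}{2+2t/3}\Big).$$
At $t=1/2$ the bound is $2ne^{-3q/28}$. On the complementary event, the new dictionary satisfies (1) at $\mu/2$.

*Size.* We have $\mathbb Ee^{\sum_i\chi_i}\le e^{2\sum_ip_i}$. Except with probability $e^{-q}$, it follows that
$$\sum_i\chi_i\le2\sum_ip_i+q\le36q\widehat{\mathcal N}(\mu)+121qs .$$
The three failure probabilities add up to at most $4ne^{-q/10}\le\delta/m$. A union bound over the levels concludes the proof. ∎

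### C.2 From the sample to the population

**Lemma 5.** *For $\mu>0$, we have $\mathbb Ee^{\widehat{\mathcal D}(\mu)}\le e^{\mathcal D(\mu)}$. Consequently $\mathbb E\widehat{\mathcal D}(\mu)\le\mathcal D(\mu)$ and $\mathbb P(\widehat{\mathcal N}(\mu)>\mathcal D(\mu)+t)\le e^{-t}$.*

*Proof.* Let $(\phi_l)$ be an orthonormal basis of $\mathcal H$ with $C\phi_l=\sigma_l\phi_l$. These functions are orthogonal in $L^2(\rho_X)$, with squared norms $\sigma_l$. By the Cauchy–Binet formula, the determinant of the kernel matrix of $x_1,\dots,x_j$ is
$$\sum_{l_1<\dots<l_j}\Big(\det\big(\phi_{l_b}(x_i)\big)_{i,b\le j}\Big)^2 .$$
Its expectation is $j!\sum_{l_1<\dots<l_j}\sigma_{l_1}\cdots\sigma_{l_j}$. Let $K_{nn}$ be the full kernel matrix, and expand $e^{\widehat{\mathcal D}(\mu)}=\det(I+K_{nn}/(n\mu))$ in principal minors. Since $\binom njj!\le n^j$, its expectation is at most $\prod_l(1+\sigma_l/\mu)$. The other claims follow from the inequalities of Jensen and Markov. ∎

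The next lemma replaces the comparison of covariances. It holds uniformly over $\mathcal H$, so it applies to the output of an approximate algorithm however that output depends on the data.

**Lemma 6.** *For every $\lambda>0$ there is a random variable $\Delta\ge0$, with $\mathbb E\Delta\le\mathcal D(\lambda)/(2n)$, such that*
$$\int\min\{h^2,b^2\}\,d\rho_X\le4\|h\|_{n,\lambda}^2+4b^2\Delta\qquad\text{for all }h\in\mathcal H,\ b>0 .$$

*Proof.* For a subspace $V\subseteq\mathcal H$, let
$$\Delta_V=\sup_{h\in V}\Big\{\frac14\int\min\{h^2,1\}\,d\rho_X-\|h\|_{n,\lambda}^2\Big\}\ge0 .$$
By scaling, the stated inequality holds with $\Delta=\Delta_{\mathcal H}$. The expression in braces is continuous in $h$. By separability and monotone convergence, it suffices to bound $\mathbb E\Delta_V$ for a fixed subspace $V$ of finite dimension $p$.

Let $\psi(u)=\int(1-e^{-u^2})\,d\rho_X$ and
$$\Xi=(n\lambda/\pi)^{p/2}\int_V\exp\big(n\psi(u)-n\|u\|_{n,\lambda}^2\big)\,du .$$
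For fixed $u$, we have $\mathbb Ee^{-\sum_iu(x_i)^2}=(1-\psi(u))^n\le e^{-n\psi(u)}$. Tonelli's theorem therefore gives $\mathbb E\Xi\le1$.

Now fix the sample. Let $v$ be the centered Gaussian vector in $V$ with density proportional to $e^{-n\|v\|_{n,\lambda}^2}$. Its normalizing constant is $(\pi/(n\lambda))^{p/2}J^{-1/2}$, where $J$ is the determinant of the compression of $I+\widehat C/\lambda$ to $V$. By interlacing, $\log J\le\widehat{\mathcal D}(\lambda)$. For any $h\in V$, substituting $u=h+v$ and applying Jensen's inequality gives
$$J^{1/2}\Xi=\mathbb E_v\exp\big(n\psi(h+v)-n\|h\|_{n,\lambda}^2-2n\langle h,\widehat C_\lambda v\rangle\big)\ge\exp\big(n\mathbb E_v\psi(h+v)-n\|h\|_{n,\lambda}^2\big).$$
For each $x$, the variable $v(x)$ is symmetric, so $|h(x)+v(x)|\ge|h(x)|$ with probability at least $1/2$. Hence
$$\mathbb E_v\psi(h+v)\ge\tfrac12\psi(h)\ge\tfrac14\int\min\{h^2,1\}\,d\rho_X .$$
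It follows that $n\Delta_V\le\log\Xi+\frac12\widehat{\mathcal D}(\lambda)$. Take expectations, and use $\mathbb E\log\Xi\le0$ and Lemma 5. ∎

**Lemma 7.** *For every $\lambda>0$, $\ \mathbb E\,\widehat C_\lambda^{-1}\preceq\big(1+\frac{\kappa^2}{n\lambda}\big)C_\lambda^{-1}$.*

*Proof.* Let $b=(1+\kappa^2/(n\lambda))^{-1}$, $Y_t=(n\lambda I+\sum_{i\le t}K_{x_i}\otimes K_{x_i})^{-1}$ and $\bar Y_t=\mathbb EY_t$. All these operators have bounded inverses. The Sherman–Morrison formula gives
$$Y_{t+1}\preceq Y_t-b\,Y_t(K_{x_{t+1}}\otimes K_{x_{t+1}})Y_t .$$
Take expectations. Jensen's inequality gives $\mathbb E[Y_tCY_t]\succeq\bar Y_tC\bar Y_t$, and $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. Thus
$$\bar Y_{t+1}\preceq\bar Y_t-b\,\bar Y_tC\bar Y_t\preceq(\bar Y_t^{-1}+bC)^{-1}.$$
By induction, $\bar Y_n^{-1}\succeq n\lambda I+nbC\succeq nbC_\lambda$. Finally, $\widehat C_\lambda^{-1}=nY_n$. ∎

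## D Proof of Main Results

### D.1 Oracle inequality and costs

**Proof of Thm. 1.** Clipping is 1-Lipschitz, takes values in $[-a,a]$ and leaves $f_\rho$ unchanged. So, pointwise,
$$|\bar f-f_\rho|\le\min\{|\widehat f-f|,2a\}+|f-f_\rho| .$$
On the event of Lemma 4, apply Lemma 6 with $b=2a$ and Lemma 2 with $f_0=f_\rho$. This gives
$$\|\bar f-f_\rho\|_\rho^2\le2\|f-f_\rho\|_\rho^2+360(U_1+U_2+U_3+U_4)+32a^2\Delta .$$
The complementary event contributes at most $4a^2/n$ to the expectation.

Given the inputs, the variables $y_i-f_\rho(x_i)$ are independent and centered. Hence $\mathbb EU_1\le a^2\mathbb E\widehat{\mathcal N}(\lambda)/n\le a^2\mathcal D(\lambda)/n$, by Lemma 5. Moreover,
$$\mathbb EU_2=\|f-f_\rho\|_\rho^2,\qquad U_3\le\lambda\|f\|^2,\qquad\mathbb EU_4\le2a^2/n .$$
Summing these bounds proves the first claim. For the second, bound $\mathbb EU_3$ by Lemma 7 instead. ∎

**Proof of Thm. 2.** By Lemma 5, with probability at least $1-\delta$,
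$$\widehat{\mathcal N}(\mu_k)\le\mathcal D(\mu_k)+\log(m/\delta)\le Q^2s_k/\gamma+q\qquad\text{for all }k<m .$$
With Lemma 4, this gives $M_{k+1}\le\beta s_k\le\beta s_{k+1}$. Note that $m,q,\beta=\widetilde O(1)$ and $s_k\le\lceil d_n\rceil$.

Let $T_k$ be the cost of a call to $Z_k$. A block in step 1 costs $O(s_k^2+s_kM_k+T_k)$, and an update in step 3 costs $O(n(M_m+1)+T_m)$. Apart from preparing the solvers, the total time is therefore
$$\widetilde O\Big(nd_n+n\max_{k\le m}T_k/s_k\Big).\tag{7}$$
Outside the solvers, the algorithm uses $\widetilde O(nd_n)$ kernel evaluations and $\widetilde O(n)$ memory.

Preparing a direct solver takes $M_k^2$ kernel evaluations, time $O(M_k^\omega)$ and memory $O(M_k^2)$. After that, $T_k=O(M_k^2)$, which proves item 1. Item 2 follows from (7) and Lemma 3, since $m=O(\log n)$. ∎

### D.2 Optimal generalization bounds

**Proof of Thm. 3.** By (A2), $f_\rho$ lies in the closure of $\mathcal H$, so $\mathcal R(\bar f)=\|\bar f-f_\rho\|_\rho^2$. Apply Thm. 1 with $f=f_\lambda$, and (5) with $f_0=f_\rho$. For $r\le1/2$, use $\lambda\|f_\lambda\|^2\le R^2\lambda^{2r}$. For $r>1/2$ we have $n\lambda\ge1$, and the alternative term in Thm. 1 is at most $2\kappa^2R^2\lambda^{2r}$. In both cases,
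$$(1+\mathcal D(\lambda))/n\le(1+Q^2/\gamma)\lambda^{2r}.$$
By Thm. 2, interrupted runs add at most $2a^2/n$ to the expected risk. This proves the first bound.

Call a run on a subsample *good* if its excess risk is at most $8c_0(2\nu/n)^{2r/(2r+\gamma)}$. By Markov's inequality, each run is good with probability at least $7/8$. By Hoeffding's inequality, at least $3\nu/4$ runs are good, except with probability $e^{-\nu/32}\le\eta$.

Work on this event. At each $x$, at least $\nu/2$ of the outputs $\bar f_j(x)$ are at least as far from $f_\rho(x)$ as their median is. At least $\nu/4$ of these come from good runs. Thus
$$(f_{\rm med}(x)-f_\rho(x))^2\le\frac4\nu\sum_{j\text{ good}}(\bar f_j(x)-f_\rho(x))^2 .$$
Integrating over $x$ gives the second bound. ∎

**Proof of Thm. 4.** Put $t=\log(2/\delta)$, so that $t\le n\lambda/\kappa^2$. We use two known estimates, each valid with probability at least $1-\delta$.

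- If $n\lambda\ge9\kappa^2\log(n/\delta)$, then $C_\lambda\preceq4\widehat C_\lambda$. This is [15, Lemma 5] for $\lambda\le\|C\|$, and it is immediate for larger $\lambda$.
- If $\zeta_i$ are independent copies of a Hilbert space valued variable with $\|\zeta\|\le b$ and $\mathbb E\|\zeta\|^2\le v$, then $\|\frac1n\sum_i\zeta_i-\mathbb E\zeta\|\le2bt/n+\sqrt{2vt/n}$ [16, Lemma 2].

Work on the first event and on that of Lemma 4. Apply Lemma 2 and (5) with $f_0=f_{\mathcal H}$ and $f=f_\lambda$. Then $U_3\le4R^2\lambda^{2r}$ and $U_4\le a^2/n$.

The variable $\zeta=(y-f_{\mathcal H}(x))C_\lambda^{-1/2}K_x$ is centered, since $S^*(f_\rho-f_{\mathcal H})=0$. The second estimate applies to it with $b=2a\kappa/\sqrt\lambda$ and $v=4a^2\mathcal N(\lambda)$. Hence
$$U_1\le4\Big\|\frac1n\sum_i\zeta_i\Big\|^2=O\Big(\frac{t(1+\mathcal N(\lambda))}n\Big)=O(t\lambda^{2r}).$$

Next take $\zeta=(f_{\mathcal H}(x)-f_\lambda(x))^2$, with $b=2a^2+2\kappa^2\|f_\lambda\|^2$ and $v=bR^2\lambda^{2r}$. This gives $U_2\le2R^2\lambda^{2r}+3bt/n$. By (5) and $n\lambda\ge1$, we have $b/n=O(\lambda^{2r})$.

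On the intersection of the four events,
$$\mathcal R(\widehat f)=\|\widehat f-f_{\mathcal H}\|_\rho^2\le2R^2\lambda^{2r}+8\|\widehat f-f_\lambda\|_{n,\lambda}^2=O(t\lambda^{2r}).$$
Since $|y|\le a$, clipping cannot increase the loss. ∎

### D.3 Equivalence with linear systems

**Proof of Thm. 5.** Statement 2 implies statement 3 because $d_n\le n$.

*1 implies 2.* Fix a small $\epsilon'>0$ and run the algorithm of Thm. 3 with the following solver. Pad $(A_k+\mu_kI)/\Lambda$ with an identity block to order $N=\max\{M_k,\lceil n^{\epsilon'}\rceil\}$. Its spectrum lies in $[\lambda/\Lambda,1]\subseteq[N^{-c},1]$, for a constant $c$.

Apply the algorithm of statement 1 repeatedly to the current residual, accepting a correction only when it halves the residual. Each check costs $O(N^2)$. After $O(\log n)$ trials, the relative residual is at most $\lambda\varepsilon$, except with probability $n^{-3}$. Such a residual implies (3).

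There are $\widetilde O(n)$ calls. So, except with probability $O(1/n)$, the run agrees with one in which failed calls are replaced by exact solves. The statistical proofs use only (3), so the expected excess risk remains $O(\lambda_n^{2r})$. Finally, $T_k=\widetilde O((s_k+n^{\epsilon'})^{\theta+\epsilon'})$, and (7) gives time $n^{1+O(\epsilon')}d_n^{\theta-1}$.

*3 implies 1.* By padding and scaling, assume that $N$ is a large power of two and $\|b\|=1$. Let $\mathsf H$ be the $N\times N$ Walsh–Hadamard matrix with entries $\pm1$. Let $U$ be the vertical stack of $p$ blocks $\mathsf HD_j$, where the $D_j$ are diagonal with independent standard Gaussian entries. Write $\operatorname{avg}_u$ for the average over the rows $u$ of $U$.

We use [17, Thm. 1.1]. Let $\varphi$ be 1-Lipschitz, let $\epsilon_0,\delta_0\in(0,1/2)$, and let $p\ge c'\epsilon_0^{-2}\log^5(N/\epsilon_0)\log(1/\delta_0)$, where $c'$ is universal. That theorem states that, with probability at least $1-\delta_0$, every unit vector $w$ satisfies
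$$|\operatorname{avg}_u\varphi(\langle u,w\rangle)-\mathbb E\varphi(\zeta)|\le\epsilon_0,$$
where $\zeta$ is a standard Gaussian variable.

Take $\varphi(t)=\min\{|t|,1\}$, for which $\mathbb E\varphi(\zeta)>0.6$, with $\epsilon_0=0.1$, $\delta_0=0.05$ and $p=\Theta(\log^5N)$. Jensen's inequality and scaling give
$$\operatorname{avg}_u\min\{\langle u,w\rangle^2,1\}\ge1/16\qquad\text{whenever }\|w\|\ge1/2.\tag{8}$$
Also $\operatorname{avg}_uuu^\top=\frac1p\sum_jD_j^2$. Gaussian and chi-square tail bounds therefore show that, with probability $1-o(1)$,
$$\tfrac12I\preceq\operatorname{avg}_uuu^\top\preceq2I,\qquad\max_u\|u\|^2\le2N,\qquad\max_u|\langle u,b\rangle|\le\log N.\tag{9}$$
For large $N$, (8) and (9) hold together with probability at least $0.9$. Assume that they do.

Fix a small $\gamma$, and set
$$r=\gamma^2,\qquad s=\tfrac12N^{-1/\gamma},\qquad t=\tfrac12(sN^{-c}/2)^r .$$
Consider the learning problem whose input is a uniformly random row $u$ of $U$, with
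$$K(u,u')=s\,u^\top\Sigma u',\qquad y=t\langle u,b\rangle .$$
By (9), $K(u,u)\le1$, and $|y|\le1/2$ for large $N$. The range of $L$ is the space of linear functions of $u$, and its $N$ nonzero eigenvalues lie in $[sN^{-c}/2,2s]$. Hence
$$\mathcal N(\mu)\le N(2s/\mu)^\gamma=\mu^{-\gamma},\qquad\|L^{-r}f_\rho\|_\rho\le\sqrt2\,t\,(sN^{-c}/2)^{-r}\le1 .$$
So (A1)–(A3) hold with $\kappa=a=R=Q=1$.

Run the algorithm of statement 3 on $n=\lceil c_1t^{-(2r+\gamma)/r}\rceil$ samples. Choose the constant $c_1$ so that the expected excess risk is at most $t^2/100$. With probability at least $0.8$, the excess risk is then at most $t^2/20$.

The returned expansion equals $t\langle u,\Sigma x\rangle$, where $x=(s/t)\sum_i\alpha_iu_i$. Put $w=\Sigma x-b$. Since $|y|\le1/2$ and $t\le1/2$, the error at $u$ after clipping to $[-1,1]$ is at least
$$\min\{t|\langle u,w\rangle|,1/2\}\ge t\min\{|\langle u,w\rangle|,1\}.$$
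By (8), an excess risk of at most $t^2/20$ forces $\|w\|<1/2$. The overall probability of success is at least $0.72$.

It remains to bound the time. Fast Hadamard transforms compute the whole table $sU\Sigma U^\top$ in time $\widetilde O(N^2)$, after which each kernel evaluation is a lookup. Forming $x$ costs $O(nN)$, and
$$n=O\big(N^{(1/\gamma+c)(2r+\gamma)}\big)=O\big(N^{(1+c\gamma)(1+2\gamma)}\big).$$
Taking $\gamma$ and the exponent slack in statement 3 small enough gives total time $O(N^{\theta+\epsilon})$. We stop the learner if it exceeds its time bound, which can happen only when (9) fails. ∎

## E Longer Comparison with Previous Works

*Statistical analysis.* The closest results for random projections are those of Lin and Cevher [4] and of Wang and Wang [5]. The latter paper raises the question of optimality for $2r+\gamma<1$ and answers it above the embedding index. It also allows unbounded regression functions and stronger error norms, which we do not treat. Thm. 3 covers the entire hard range for bounded regression functions, using a clipped Nyström estimator.

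The rate on hard problems, and the use of a log-determinant to obtain it, appear in [6]. Clipping is classical: see [22] for kernels, and [20] for distribution-free bounds on truncated linear least squares. The Gaussian smoothing in Lemma 6 is the PAC-Bayesian device used for least squares in [18, 19]. Lemma 5 is a classical consequence of the Fredholm expansion, and Lemma 7 is close to the resolvent bounds of [21]. Raising the confidence by a median is standard.

*Algorithms.* Using one Nyström approximation both as the model and as the preconditioner is the idea of FALKON [1]. Sampling along a decreasing sequence of regularization parameters comes from [25, 2], and is related to the recursion of [9]. Step 1 applies the diagonal estimator of [11] on random blocks. The Block-Nyström method [23] lowers the cost of Nyström regression in another way, by accepting a multiplicative loss in the quality of the approximation.

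Lemma 3 adapts the recursive preconditioning of Dereziński and Sidford [10]. They also pass between primal and dual systems through the Woodbury identity, and the threshold $1/4$ already appears in their theorem on positive definite systems. Applied to the full kernel matrix, their solver takes at least $n^2$ operations. Here the preconditioning chain consists of the dictionaries themselves, and it is used both to select the centers and to fit the estimator.

*Lower bounds.* A conditional lower bound of the form $N^2+k^\omega$ for solving linear systems with $k$ large singular values to high accuracy is given in [24]. Thm. 5 concerns a weaker requirement: the learner needs only to match the minimax risk up to a constant factor, and only after clipping.
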